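# THE L¹-L²-TV MODEL IS RATE-OPTIMAL AMONG EVEN CONVEX DATA-FIDELITIES FOR DENOISING UNDER MIXED GAUSSIAN AND IMPULSE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The denoising of an $N\times N$ image with values in $[0,1]$ and total variation at most $vN^2$ is studied. The image is corrupted by Gaussian noise of level $\sigma\le1$ and by impulses of density $p\le 1/4$, whose unknown distribution is essentially confined to the dynamic range. It is assumed that $v\ge 1/N$ is small and that $\sigma^2,p\ge v^{1-\delta}$ for a fixed $\delta>0$. In this regime the worst-case mean squared error is determined, up to factors depending only on $\delta$, for the optimally tuned, range-constrained $L^1$-TV, $L^2$-TV and $L^1$-$L^2$-TV models, and for the best of all estimators. No even convex data-fidelity improves on the combined $L^1/L^2$ term by more than a constant factor. For certain noise levels the combined model is minimax rate-optimal, while both pure models lose unbounded factors. Rate-optimal weights are given. One sweep of non-overlapping subspace correction attains the same rate if the interfaces have total length at most $vN^2$.

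**Key words.** total variation minimization, combined $L^1/L^2$ data-fidelity, mixed noise, parameter choice, minimax risk, subspace correction

**AMS subject classifications.** 68U10, 94A08, 62G08, 62G35, 65K10

## 1. Introduction

In total variation (TV) restoration the data term is chosen to suit the noise. A quadratic term is used for Gaussian noise [18] and an $L^1$-term for impulse noise [17]. For images containing both, Hintermüller and Langer [8] proposed to minimize
$$\alpha_1\|u-g\|_{\ell^1}+\alpha_2\|u-g\|_{\ell^2}^2+\mathrm{TV}(u).\tag{1.1}$$
They supported this choice by an explicit noise-free solution and by experiments, and they left the selection of $\alpha_1,\alpha_2$ open. Algorithmic selection rules were later given in [12]. Competing proposals include two-phase methods [2] and the infimal convolution of the two data terms [3].

Three questions arise. Does (1.1) remove mixed noise better than both of its special cases? Could another convex data term do substantially better? How should the weights be chosen?

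The error estimates known to us do not decide these questions. For pure Gaussian noise and images with $n$ pixels and variation at most $vn$, the $L^2$-TV model has mean squared error at most of order $\sigma v\log n$ [11], while the minimax lower bound contains the square root of a logarithm [19]. Finer Gaussian estimates for special images are given in [4, 20]. For $L^1$-type data terms, [16] gives bounds in a Huber-type loss that are optimal up to logarithms, and [9] gives deterministic rates as the corrupted set shrinks. It turns out that the logarithms, and their dependence on the two noise levels, are exactly what separates (1.1) from the better of the pure models.

In this paper we answer the three questions for the worst-case risk in two-dimensional denoising. We assume that the impulse density is at most $1/4$ and that neither noise component is negligible. The main result is a lower bound valid for every even convex data term, together with a matching upper bound for (1.1). We also determine the risks of the two pure models and the minimax risk. The results hold for both isotropic and anisotropic discrete total variation. The exponent $3/4$ in the rates comes from a theorem of Ding and Wirth [7] on Gaussian lattice animals, which is closely related to the grid matching theorem of Leighton and Shor [15].

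Section 2 states the problem and the main theorem and gives an example. Section 3 collects notation and estimates for random fields. The minimax risk is found in Section 4, and the variational models are analyzed in Section 5. Section 6 treats domain decomposition.

## 2. Problem Statement

Let $\Omega=\{1,\dots,N\}^2$ and $n=N^2$. Put $\partial_iu(x)=u(x+e_i)-u(x)$ if $x+e_i\in\Omega$, and $\partial_iu(x)=0$ otherwise. Let $\mathrm{TV}(u)=\sum_x|\nabla u(x)|$, where $|\cdot|$ is either the Euclidean norm, as in [8], or the $\ell^1$-norm. The true image $f$ belongs to
$$\mathcal F_v=\{f\in[0,1]^\Omega:\ \mathrm{TV}(f)\le vn\}.$$

The pixels are observed independently, according to the contamination model [10]
$$g_x=\begin{cases}f_x+\sigma\xi_x&\text{with probability }1-p\quad\text{(a clean pixel)},\\ \text{a sample from }Q&\text{with probability }p\quad\text{(an impulse)}.\end{cases}$$
Here the $\xi_x$ are independent standard Gaussians. The impulse law $Q$ is unknown and belongs to
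$$\mathcal Q=\Big\{Q:\ \int\exp\Big(\frac{\operatorname{dist}(s,[0,1])^2}{4\sigma^2}\Big)\,dQ(s)\le2\Big\}.$$
This class contains every law on $[0,1]$, in particular salt-and-pepper and random-valued impulse noise. It also contains these laws followed by the Gaussian noise. The risk of an estimator $\hat u=\hat u(g)$ is
$$\operatorname{Risk}(\hat u)=\sup_{f\in\mathcal F_v}\ \sup_{Q\in\mathcal Q}\ \frac1n\,\mathbb E\|\hat u-f\|_{\ell^2}^2 .$$

For an even convex function $\rho:\mathbb R\to\mathbb R$ we consider measurable selections
$$\hat u\in\operatorname*{arg\,min}_{u\in[0,1]^\Omega}J(u),\qquad J(u)=\sum_x\rho(u_x-g_x)+\mathrm{TV}(u).\tag{2.1}$$
The $L^1$-$L^2$-TV model is the case $\rho(s)=\alpha_1|s|+\alpha_2s^2$ with $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2>0$. We denote the infimum of the risk by

- $\mathcal R_{\rm all}$ over all estimators,
- $\mathcal R_{\rm conv}$ over all estimators (2.1),
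- $\mathcal R_{12}$ over the $L^1$-$L^2$-TV models,
- $\mathcal R_1$ and $\mathcal R_2$ over those with $\alpha_2=0$ and $\alpha_1=0$, respectively.

In each case the estimator may depend on $N,v,\sigma,p$.

Fix $\delta\in(0,1/2]$. Throughout we assume, with $v_0(\delta)$ sufficiently small,
$$\frac1N\le v\le v_0(\delta),\qquad v^{1-\delta}\le\sigma^2\le1,\qquad v^{1-\delta}\le p\le\frac14.\tag{A}$$
The condition $v\ge1/N$ allows at least one edge across the image. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\delta$. We set
$$L=\log\frac1v,\qquad \ell=\log\frac1p,\qquad H=L^{3/4},\qquad M=\sqrt{L/\ell}+(\sigma+\sqrt p\,)H,$$
so that $1\le M\le3H$.

**Theorem 2.1.** *Under assumption* (A),
$$\mathcal R_{12}\asymp\mathcal R_{\rm conv}\asymp\sigma^2p^2+(\sigma p\,vH)^{2/3}+vM,\tag{2.2}$$
$$\mathcal R_1\asymp\sigma^2p^2+vH,\qquad\qquad\mathcal R_2\asymp p^2+vM,\tag{2.3}$$
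$$\mathcal R_{\rm all}\asymp\sigma^2p^2+v\big(\sqrt{L/\ell}+\sigma\sqrt L\,\big).\tag{2.4}$$
*There is an absolute constant $c_0>0$ such that the rate* (2.2) *is attained by every selection of minimizers for the weights*
$$\alpha_1=\frac{c_0}{H},\qquad\alpha_2=\frac{c_0}{36\,r_*},\qquad r_*=\max\Big\{M,\ \min\big\{H,\ (\sigma^2p^2H^2/v)^{1/3}\big\}\Big\}.\tag{2.5}$$

**Example 2.2.** *Let $v=1/N$, $\sigma=N^{-1/3}$ and $p=N^{-1/4}$. Then* (A) *holds with $\delta=1/3$ for large $N$, and*
$$\mathcal R_{12}\asymp\mathcal R_{\rm all}\asymp\frac1N,\qquad\mathcal R_1\asymp\frac{(\log N)^{3/4}}N,\qquad\mathcal R_2\asymp\frac1{\sqrt N}.$$
*The weights* (2.5) *are $\alpha_1\asymp(\log N)^{-3/4}$ and $\alpha_2\asymp1$.*

The example reflects the two effects that [8] observed for a disk. The $L^1$-term converts even weak Gaussian noise into random signs of full size. Its weight must therefore be of order at most $1/H$, and then details of diameter much smaller than $H$ are lost. The $L^2$-term tolerates a larger weight and keeps these details, but on its own it lets the impulses shift all gray values by about $p$. In the sum, the $L^1$-term suppresses this shift.

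The theorem also limits the possible gain, since it implies $\mathcal R_1\lesssim H\,\mathcal R_{12}$ and $\mathcal R_{12}\lesssim\sqrt L\,\mathcal R_{\rm all}$.

## 3. Notations and Basic Estimates

For a finite set $E\subset\mathbb Z^2$, let $|\partial E|$ be the number of lattice edges with exactly one end in $E$. For $E\subset\Omega$, let $\operatorname{Per}(E)$ count only those of them with both ends in $\Omega$. We write $X(E)=\sum_{x\in E}X_x$ and $\langle X\rangle=n^{-1}\sum_{x\in\Omega}\mathbb EX_x$. For a random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. We call $Y$ *$s$-subgaussian* if $\|Y\|_q\le s\sqrt q$ for all $q\ge1$. The letters $c,C$ denote positive absolute constants.

Suppose $\Omega$ is cut by a grid into rectangles with sides in $[r,2r]$, and let $\bar u$ consist of the means of $u$ on these cells. The discrete Poincaré inequality gives
$$\|u-\bar u\|_{\ell^1}\le Cr\,\mathrm{TV}(u),\qquad\mathrm{TV}_{\rm coarse}(\bar u)\le C\,\mathrm{TV}(u)/r,\tag{3.1}$$
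where $\mathrm{TV}_{\rm coarse}$ treats each cell as one pixel.

On a square $B$ we measure fields by the norm
$$K_B(X)=\max_{\emptyset\ne E\subset B}\frac{|X(E)|}{|\partial E|},$$
and write $K_R$ when $B$ has side $R$. Since $|\partial E|\ge4\sqrt{|E|}$, we have $4K_B(X)\le\|X\|_{\ell^2}\le\|X\|_{\ell^1}$.

**Theorem 3.1** (Ding and Wirth [7]). *For independent standard Gaussians and $R\ge2$,*
$$c(\log R)^{3/4}\le\mathbb EK_R(\xi)\le C(\log R)^{3/4}.$$

In [7] the maximum is taken over connected sets and without the absolute value. The form above follows by splitting $E$ into components and using symmetry and Gaussian concentration.

We need two extensions to non-Gaussian fields, which are proved in the Appendix. In both, $R$ exceeds an absolute constant and $\lambda=\log R$.

**Proposition 3.2.** *If the $X_x$ are independent, centered and $s$-subgaussian, with variances at most $\tau^2$, then*
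$$\|K_R(X)\|_\lambda\le C\big(\tau\lambda^{3/4}+s\lambda^{1/2}\big).$$

**Proposition 3.3.** *Let the $X_x$ be independent, identically distributed and symmetric, with $|X_x|\le4$ and variance $\tau^2$.*

*(i) We have $\tau\lambda^{3/4}\le C\,(1+\mathbb EK_R(X))$.*

*(ii) If $A\ge0$ and $\mathbb P(X_x\ge A)^{r^2}\ge1/R$ for an integer $1\le r\le\lambda$, then $Ar\le8\,\mathbb EK_R(X)$.*

## 4. The Minimax Risk

In this section we prove (2.4).

### 4.1. Lower Estimate

We may assume that the estimator takes values in $[0,1]$.

*The term $\sigma^2p^2$.* We use the standard two-point construction for contamination models; see [5]. Let $\phi_0,\phi_1$ be the normal densities with variance $\sigma^2$ and means $\frac12$ and $\frac12+\sigma p$. Their total variation distance is at most $p$. Let $Q_i$ have density $\frac{1-p}p(\phi_{1-i}-\phi_i)^+$, with the remaining mass placed at $\frac12$. Writing $\phi_1-\phi_0$ as an integral over the mean gives
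$$\int\big(e^{\operatorname{dist}(s,[0,1])^2/4\sigma^2}-1\big)\,dQ_i(s)\le\mathbb E\,|\xi|\big(e^{\xi^2/4}-1\big)<1 ,$$
so $Q_i\in\mathcal Q$. The two constant images, with impulse laws $Q_0$ and $Q_1$ respectively, produce identically distributed data. Hence $\mathcal R_{\rm all}\ge\sigma^2p^2/4$.

*The remaining terms.* Let $1\le r\le\sqrt L$ be an integer and take $\lfloor N/r\rfloor^2$ disjoint $r\times r$ squares. Set $f=1$ on each square independently with probability $\pi=vr/8$, and $f=0$ elsewhere. Since $vn\ge1/v$, Chernoff's bound gives $\mathbb P(f\notin\mathcal F_v)=o(v)$.

Let $P_0,P_1$ be the laws of the data in a square on which $f=0$ and $f=1$. The Bayes risk at each pixel of the square is at least $\frac12\int\min\{\pi\,dP_1,(1-\pi)\,dP_0\}$. If this integral is at least $\pi/2$, it follows that $\mathcal R_{\rm all}\gtrsim vr$. We apply this twice.

First take $Q=\mathcal N(1,\sigma^2)$ and $r=\lfloor\sqrt{(1-\delta)L/\ell}\rfloor$, which is at least $1$ by (A). Then $P_0\ge p^{r^2}P_1\ge v^{1-\delta}P_1\ge2\pi P_1$. Thus $\mathcal R_{\rm all}\gtrsim v\sqrt{L/\ell}$.

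If $\sigma\sqrt L<1$, this already covers the last term. Otherwise take $Q=\delta_0$ and $r=\lfloor\sigma\sqrt L\rfloor$. The data are a randomization of purely Gaussian data, and randomization can only increase the integral. For Gaussian data, $dP_1/dP_0\le e^{r^2/2\sigma^2}\le v^{-1/2}\le(1-\pi)/\pi$ with $P_1$-probability at least $\frac12$. Thus $\mathcal R_{\rm all}\gtrsim v\sigma\sqrt L$.

### 4.2. Upper Estimate

We apply wavelet thresholding to robust cell averages, an idea taken from [1].

Let $r=\lceil C_1\sqrt{L/\ell}\,\rceil$. Cut $\Omega$ into a $2^j\times2^j$ array of cells with sides in $[r,2r]$. Call a cell with $m$ pixels *good* if its number $k$ of impulses is at most $m/3$. Since $p\le1/4$, a cell is bad with probability at most $e^{-cm\ell}$. This is at most $v$ when $C_1$ is large.

For a vector $z$ on a cell, let $T(z)$ be the average of its empirical quantile function over $[\frac25,\frac35]$. The map $T$ is odd, commutes with adding constants, and satisfies $|T(z)-T(z')|\le\frac5m\|z-z'\|_{\ell^1}$. Changing $k\le m/3$ entries shifts quantile levels by at most $k/m$. The quantiles of $z$ at levels in $[\frac1{15},\frac{14}{15}]$ have modulus at most $15\|z\|_{\ell^1}/m$. So such a change alters $T(z)$ by at most $150\,k\|z\|_{\ell^1}/m^2$.

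Put $U=T(g-f)1_{\rm good}$. Then
$$|U-T(\sigma\xi)1_{\rm good}|\le150\,\sigma\,\frac km\,\frac{\|\xi\|_{\ell^1}}m .$$
Since $k$ and $\xi$ are independent, $|\mathbb EU|\le C\sigma p$. Gaussian concentration and Hoeffding's inequality show that $(|U|-150\sigma p)^+$ is $C\sigma/r$-subgaussian. Soft-threshold $U$ at $150\sigma p$ and subtract the mean. This gives a centered $C\sigma/r$-subgaussian variable $W$ with $|U-W|\le C\sigma p$.

On each cell we now have $T(g)=\bar f+W+Y$, where the $W$ are independent across cells. The remainder $Y$ consists of $U-W$, the contribution of a bad cell, and a term bounded by five times the cell mean of $|f-\bar f|$. Given the impulse positions, $g_x-f_x$ has bounded second moment. Hence, by (3.1) and $|f-\bar f|\le1$, the average of $\mathbb EY^2$ over the cells is $\lesssim\sigma^2p^2+vr$.

Soft-threshold the orthonormal Haar coefficients of the coarse image $T(g)$ at $\theta=C_2\sigma\sqrt L/r$, and extend the result as a constant on each cell. Thresholding is nonexpansive, so $Y$ contributes $\lesssim\sigma^2p^2+vr$ to the risk. The same bound holds for $f-\bar f$.

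For $Y=0$ and large $C_2$, a coefficient $d$ of $\bar f$ is recovered with mean squared error $\lesssim\min\{d^2,\theta^2\}+v$. By [6], an image with variation $V$ has at most $CV/t$ Haar wavelet coefficients of modulus above $t$. Together with (3.1) this gives
$$\sum_d\min\{d^2,\theta^2\}\lesssim\theta vn/r+\theta^2 .$$
Dividing by the number of cells, which is of order $n/r^2$, yields a contribution $\lesssim v\sigma\sqrt L$. This proves (2.4). ∎

## 5. Properties of the Variational Models

### 5.1. An Upper Estimate for the L¹-L²-TV Model

Let $\rho(s)=\alpha_1|s|+\alpha_2s^2$, and put
$$\alpha=\alpha_1+\alpha_2,\qquad\Theta(t)=\frac{\alpha_1}2\min\Big\{\frac t\sigma,1\Big\}+2\alpha_2t,\qquad\beta=(\alpha_1+6\alpha_2)\,p .$$

**Proposition 5.1.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\alpha_1\le c_0/H$ and $\alpha_2\le c_0/M$, and let $b>0$ satisfy $\Theta(b)\ge\frac32\beta$. If an estimator $u\in[0,1]^\Omega$ satisfies $J(u)\le\min J+\Delta n$ for a constant $\Delta\ge0$, then*
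$$\operatorname{Risk}(u)\lesssim b^2+\frac{v+\Delta}{\alpha}.$$

*Proof.* Write $w=u-f$ and $\varepsilon=g-f$. Comparing $u$ with $f$ would overestimate the bias. We compare it instead with
$$u'=u-\eta(w),\qquad\eta(t)=\int_0^t\nu(s)\,ds,\qquad\nu(s)=\min\{1,|s|/p\}.$$
This image lies between $u$ and $f$, so it is admissible. Let $E_t=\{w>t\}$ for $t>0$ and $E_t=\{w<t\}$ for $t<0$.

*Step 1: the total variation.* Let $I,I'$ be intervals with a common endpoint and $|I'|\le|I|$, and put $m=\max_{s\in I}|s|$. Then $\nu\le3\nu(m)$ on $I'$, while $\nu\ge\nu(m)/2$ on at least a quarter of $I$. Hence $\int_{I'}\nu\le24\int_I\nu$.

At a given pixel put $d_i=|\partial_iw|$ and $d_i'=|\partial_i\eta(w)|\le d_i$. The components of $\nabla(w-\eta(w))$ have moduli $d_i-d_i'$. Suppose $d_1\ge d_2$. Then $d_2'\le24d_1'$ by the preceding observation, and for the Euclidean norm
$$|d|-|d-d'|\ge\frac{d_1d_1'+d_2d_2'}{2|d|}\ge\frac{d_1'}{2\sqrt2}\ge\gamma\,(d_1'+d_2'),\qquad\gamma=\frac1{100}.$$
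The case $d_2\ge d_1$ is symmetric, and for the $\ell^1$-norm the resulting inequality is immediate. The discrete coarea formula now gives
$$\mathrm{TV}(u)-\mathrm{TV}(u')\ge\gamma\int_{-1}^1\nu(t)\operatorname{Per}(E_t)\,dt-2vn.\tag{5.1}$$

*Step 2: the data term.* The function $t\mapsto\rho(t-\varepsilon_x)-\rho(t-\eta(t)-\varepsilon_x)$ has, almost everywhere, the derivative
$$\rho'(t-\varepsilon_x)-(1-\nu(t))\,\rho'(t-\eta(t)-\varepsilon_x).$$
By convexity this is at least $\nu(t)\rho'(t-\varepsilon_x)$ for $t>0$, and at most that for $t<0$. Therefore
$$\rho(u_x-g_x)-\rho(u_x'-g_x)\ge\int_0^{w_x}\nu(t)\,\rho'(t-\varepsilon_x)\,dt.\tag{5.2}$$
Define $\Psi_x(t)=\mathbb E\rho'(t-\varepsilon_x)$ and
$$X_x^t=\operatorname{sgn}(t)\big(\Psi_x(t)-\rho'(t-\varepsilon_x)\big),\qquad Z_t=\max_{E\subset\Omega}\big(X^t(E)-\gamma\operatorname{Per}(E)\big)\ge0 .$$
From (5.1), (5.2) and $J(u)-J(u')\le\Delta n$ we obtain
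$$\sum_x\int_0^{w_x}\nu(t)\Psi_x(t)\,dt\le(2v+\Delta)\,n+\int_{-1}^1Z_t\,dt.\tag{5.3}$$

*Step 3: the fluctuations.* Write $\varepsilon_x=\kappa_x+\sigma\zeta_x$. Here $\kappa_x=0$ at clean pixels, while at impulses $f_x+\kappa_x$ is the projection of $g_x$ onto $[0,1]$. By the definition of $\mathcal Q$, the variable $\zeta_x$ is $C$-subgaussian and $|\mathbb E\varepsilon_x|\le3p$. Moreover $\mathbb E\kappa_x^2\le p$ and $\|\kappa_x\|_q\le p^{1/q}\le\sqrt{q/\ell}$.

Let $R=\lceil1/v\rceil\le N$ and $\lambda=\log R$. Cover $\Omega$ by at most $4n/R^2$ disjoint squares $B$ of side $R$, extending $X^t$ by zero. Apply Proposition 3.2 separately to the three parts of $X^t$ that come from $\operatorname{sgn}(t-\varepsilon_x)$, $\zeta_x$ and $\kappa_x$. For small $c_0$ this gives
$$\|K_B(X^t)\|_\lambda\le C(\alpha_1H+\alpha_2M)\le\gamma e^{-2}.$$
Hence $\mathbb E(K_B(X^t)-\gamma)^+\le\gamma\,\mathbb E(K_B(X^t)/\gamma)^\lambda\le\gamma R^{-2}$.

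We have $\sum_B(|\partial(E\cap B)|-4R)\le\operatorname{Per}(E)$ and $|\partial(E\cap B)|\le4R^2$. Therefore
$$Z_t\le\sum_B\Big(4R^2\big(K_B(X^t)-\gamma\big)^++4\gamma R\Big),\qquad\text{and so}\qquad\mathbb EZ_t\le Cvn.\tag{5.4}$$

*Step 4: the mean.* Since $\mathbb P(|\xi|\le s)\ge\frac23\min\{s,1\}$ and $p\le\frac14$, we have $\pm\Psi_x(\pm t)\ge\Theta(t)-\beta$ for $t>0$. For $b\le t\le1$,
$$\Theta(t)-\beta\ge\max\{\Theta(t)/3,\ \beta/2\}\ge\max\{\alpha t/6,\ \alpha p/2\},$$
so $\nu(t)(\Theta(t)-\beta)\ge\alpha t/6$. For $0<t<b$ we have $\nu(t)(\Theta(t)-\beta)\ge-t\beta/p\ge-6\alpha t$. Consequently
$$\int_0^{w_x}\nu(t)\Psi_x(t)\,dt\ge\frac{\alpha w_x^2}{12}-4\alpha b^2 .$$
Insert this in (5.3), take expectations and use (5.4). ∎

*Proof of the upper bounds in* (2.2) *and* (2.3). For $\mathcal R_1$ take $\alpha_1=c_0/H$ and $b=3\sigma p$. For $\mathcal R_2$ take $\alpha_2=c_0/M$ and $b=5p$.

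For the weights (2.5) take $b=3\sigma p\,(1+H/(6r_*))$. Since $r_*\ge\sqrt p\,H$, we have $b\le\sigma(3p+\sqrt p/2)\le\sigma$, and hence $\Theta(b)\ge\frac32\beta$. The risk is therefore
$$\lesssim\sigma^2p^2\big(1+H^2/r_*^2\big)+vr_* .$$
Put $r_0=(\sigma^2p^2H^2/v)^{1/3}$. Then $\min\{H,r_0\}\le r_*\le M+r_0$ and $vr_0=\sigma^2p^2H^2/r_0^2=(\sigma pvH)^{2/3}$, which gives the claim. ∎

### 5.2. Lower Estimates for an Arbitrary Convex Data-Fidelity

Let $\rho$ be even and convex, let $\hat u$ satisfy (2.1), and put $D^2=\operatorname{Risk}(\hat u)$ and $w=\hat u-f$. By Section 4.1,
$$D^2\gtrsim\sigma^2p^2+v\sqrt{L/\ell}.\tag{5.5}$$
The right-hand side of (2.2) is $\lesssim\sigma^2p^2+vH$. In proving the lower bounds for $\mathcal R_{\rm conv}$ and $\mathcal R_1$ we may therefore assume
$$D^2\le vH,\qquad\text{and hence}\qquad D^2\le\sigma^2v^{\delta/2}.\tag{5.6}$$
This assumption is in force in Lemmas 5.2–5.4.

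#### 5.2.1. Optimality Conditions

Let $\psi$ be the mean of the one-sided derivatives of $\rho$, truncated to $[-4,4]$. It is odd and nondecreasing. Put $a=\psi(1/4)$.

There is $y\in\partial\mathrm{TV}(\hat u)$ such that $-y$ is a subgradient at $\hat u$ of the data term plus the indicator function of $[0,1]^\Omega$. We take the one of least norm. The same $y$ has these properties at every other minimizer.

We can write $y=\nabla^*z$ with $|z_i|\le1$ and $z\cdot\nabla\hat u=|\nabla\hat u|$. In particular
$$|y(E)|\le|\partial E|,\qquad|y_x|\le4,\qquad y(\Omega)=0,\qquad\sum_xy_x\hat u_x=\mathrm{TV}(\hat u).\tag{5.7}$$
By monotonicity of $\partial\rho$, every minimizer $u$ and every $s\in[0,1]$ satisfy
$$u_x<s\ \Rightarrow\ y_x\ge\psi(g_x-s),\qquad\quad u_x>s\ \Rightarrow\ y_x\le\psi(g_x-s).\tag{5.8}$$

#### 5.2.2. Noise on a Constant Image

Let $\varepsilon^\circ$ denote the noise $g-\frac12$ when $f\equiv\frac12$ and $Q$ is uniform on $[0,1]$. Put $X_x=\psi(\varepsilon_x^\circ)$ and $\tau=\|X_x\|_2$.

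**Lemma 5.2.** *We have $\tau\lesssim1/H$ and $a\lesssim1/(\sqrt p\,H)$. Moreover $\psi(j\sigma)\lesssim j/\sqrt L$ for $1\le j\le L^{1/4}$.*

*Proof.* Use this $f$ and $Q$, and let $t=\sigma v^{\delta/6}$. If $|w_x|<t$, then (5.8) places $y_x$ between $\psi(\varepsilon_x^\circ-t)$ and $\psi(\varepsilon_x^\circ+t)$. The density of $\varepsilon_x^\circ$ is at most $1/\sigma$, and $\int(\psi(s+t)-\psi(s-t))\,ds\le16t$. By (5.6),
$$\langle|y-X|\rangle\le16t/\sigma+8D^2/t^2\le24v^{\delta/6}.$$

Let $R=\lfloor v^{-\delta/12}\rfloor$. There are at least $n/(4R^2)$ disjoint squares of side $R$ in $\Omega$, so one of them satisfies $\mathbb E\|y-X\|_{\ell^1(B)}\le96$. Since $K_B(y)\le1$ by (5.7), we get $\mathbb EK_R(X)\le25$.

Proposition 3.3(i) gives $\tau\lesssim1/H$. The bound on $a$ follows from $a^2p/2\le\tau^2$. Finally, $\mathbb P(X_x\ge\psi(j\sigma))\ge e^{-3j^2}$, so Proposition 3.3(ii) with $r=\lfloor\sqrt{(\log R)/3}\,/j\rfloor$ gives the last claim. ∎

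#### 5.2.3. Loss of Small Features

**Lemma 5.3.** *For $h\in[\sigma/16,\,1/16]$,*
$$D^2\gtrsim\frac{vh}{\psi(4h)+1/H}.$$

*Proof.* Put $A=\psi(4h)+4\tau+1/H$ and $r=\lfloor1/(2A)\rfloor\le H$. By Lemma 5.2 it suffices to show $D^2\gtrsim vh/A$. If $r=0$, this follows from (5.5).

Otherwise choose $\lfloor vn/(4rh)\rfloor$ disjoint squares $B$ of side $7r$. By (A) this number is positive and the squares fit into $\Omega$. Let $S$ be the central $r\times r$ square of $B$. Set $f=\frac12+h$ on each $S$ and $f=\frac12$ elsewhere, so that $f\in\mathcal F_v$. Let $Q$ be uniform on $[0,1]$.

Realize $\varepsilon_x^\circ$ as $\sigma\xi_x$ at clean pixels and as $g_x-\frac12$ at impulses. Then $g-f\le\varepsilon^\circ\le g-\frac12$. Fix $B$ and put $\omega=\hat u-\frac12$. Apply (5.8) separately in the cases $\hat u_x>f_x$, $\hat u_x<\frac12$ and $\frac12<\hat u_x\le f_x$. For $x\in B$ this gives
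$$y_x\omega_x\le|X_x||w_x|+h\,1_S(x)\Big(|X_x|+\psi\big(g_x-\tfrac12\big)^+\Big).\tag{5.9}$$

The likelihood ratio $\Lambda=\exp(h\xi/\sigma-h^2/2\sigma^2)$ satisfies
$$\mathbb E\,\Lambda^21_{\{\sigma\xi>4h\}}=e^{h^2/\sigma^2}\,\mathbb P(\xi>2h/\sigma)\le1 .$$
By Cauchy–Schwarz, $\mathbb E\psi(h+\sigma\xi)^+\le\psi(4h)+\|\psi(\sigma\xi)\|_2\le\psi(4h)+2\tau$. The impulses contribute at most $\tau$ to $\mathbb E\psi(g_x-\frac12)^+$. So the bracket in (5.9) has expectation at most $A$.

Take a $1/r$-Lipschitz cutoff $0\le\chi\le1$ that equals $1$ on the concentric square of side $3r$ and vanishes outside that of side $5r$. We have
$$\partial_i(\chi\omega)(x)=\chi(x)\,\partial_i\omega(x)+\omega(x+e_i)\,\partial_i\chi(x),$$
and $\omega(x+e_i)=w(x+e_i)$ wherever $\partial_i\chi(x)\ne0$. Testing $y=\nabla^*z$ with $\chi\omega$ gives
$$\sum_x\chi|\nabla\hat u|\le\sum_x\chi\,y\,\omega+\frac2r\|w\|_{\ell^1(B)}.$$
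On the other hand, summing differences along rows,
$$hr^2-\|w\|_{\ell^1(B)}\le\omega(S)-\omega(S+re_1)\le r\sum_x\chi|\nabla\hat u| .$$

Let $D_B^2=\mathbb E\|w\|_{\ell^2(B)}^2$. Combining the last two inequalities with (5.9) and taking expectations,
$$hr^2\le21rD_B+7r^2\tau D_B+hr^3A\le25rD_B+hr^2/2 .$$
Thus $D_B\ge hr/50$. Summing $D_B^2$ over the squares gives $D^2\gtrsim vhr\gtrsim vh/A$. ∎

#### 5.2.4. The Shift of Gray Values

**Lemma 5.4.** *We have $D\gtrsim\sigma pH\,(a+1/H)$.*

*Proof.* By (5.5) we may assume $a\ge1/H$. Take $f\equiv\frac12$ and $Q$ uniform on $[\frac78,1]$. At an impulse with $w_x<\frac18$, (5.8) gives $y_x\ge a$. At any other impulse, $y_x\ge a-8$. Since $y(\Omega)=0$ and $\psi$ is odd,
$$pa\le512D^2+\big\langle(\psi(\sigma\xi)-y)\,1_{\rm clean}\big\rangle.\tag{5.10}$$
The difficulty in estimating the last term is that $w_x$ depends on $\xi_x$.

*Step 1: monotonicity in one pixel.* Fix $x$ and the data at all other pixels. Let $m(s)$ be the least value of $u_x-\frac12$ among the minimizers $u$ when $g_x=\frac12+s$. After minimizing over the other pixels, $u_x$ minimizes $G(u_x)+\rho(u_x-\frac12-s)$ over $[0,1]$, with $G$ independent of $s$. Since $\rho$ is convex, $m$ is nondecreasing.

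For $k\in\mathbb Z$ put
$$I_k=[k\sigma,(k+1)\sigma),\qquad m_k=m((k+1)\sigma)^+,\qquad A_k=\psi((|k|+1)\sigma).$$
If $m_k<\sigma/2$, then (5.8) gives $y_x\ge\psi(s-m_k)$ for almost every $s\in I_k$. Otherwise we use $|\psi-y_x|\le8$. In both cases
$$\int_{I_k}(\psi(s)-y_x)^+\,ds\le2A_km_k+32m_k^2/\sigma .$$

Let $\iota_k(x)$ be the indicator of the event that $x$ is clean and $\sigma\xi_x\in I_{k+1}$. Its mean is $q_k=\exp(-k^2/2+O(|k|+1))$. This event is independent of $m_k$, and on it $|w_x|\ge m_k$. The density of $\sigma\xi$ on $I_k$ is at most $Ce^{C|k|}q_k/\sigma$. The intervals with $|k|>5\sqrt L$ have total probability at most $v^{10}$. Hence (5.10) yields
$$pa\lesssim v^{10}+e^{C\sqrt L}\,\frac{D^2}{\sigma^2}+\frac1\sigma\sum_{|k|\le5\sqrt L}e^{C|k|}A_k\big\langle|w|\,\iota_k\big\rangle .$$

The first term is negligible because $pa\ge v/H$. The second is $\lesssim D/(\sigma H)$ by (5.6). It remains to prove
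$$A_k\big\langle|w|\,\iota_k\big\rangle\lesssim e^{C|k|}\,q_k^{1/9}\,D/H.\tag{5.11}$$
Indeed, the resulting series converges, and we obtain $pa\lesssim D/(\sigma H)$ as required.

*Step 2: proof of* (5.11). If $q_k\le H^{-3}$, the left-hand side is at most $4D\sqrt{q_k}\le4q_k^{1/6}D/H$.

If $q_k>H^{-3}$, then $|k|+1\le L^{1/4}$ and $L^{-1/2}\le q_k^{2/9}$. Chebyshev's inequality and Lemma 5.2 give
$$A_k\lesssim e^{C|k|}\min\big\{q_k^{-1/2}/H,\ q_k^{2/9}\big\}.\tag{5.12}$$
By (5.7) and (5.8),
$$\mathrm{TV}(w)=\sum_xy_xw_x\le\sum_x\big|\psi(g_x-\tfrac12)\big|\,|w_x| .$$
Since $\|\psi(g_x-\frac12)\|_2^2\le8\tau^2$, it follows that $\mathbb E\,\mathrm{TV}(w)\lesssim nD/H$.

Take cell means at the scale $r=\lceil q_k^{-1/9}\rceil$. A cell mean of $\iota_k$ has second moment at most $q_k^2+q_k/r^2$. By (3.1) and Cauchy–Schwarz,
$$\langle|w|\,\iota_k\rangle\le\langle|\bar w|\,\iota_k\rangle+\langle|w-\bar w|\rangle\lesssim D\big(q_k+\sqrt{q_k}/r\big)+rD/H .$$
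Multiply the first summand by the first bound in (5.12) and the second summand by the second bound. This gives (5.11). ∎

#### 5.2.5. Completion of the Proof of Theorem 2.1

Put $r_a=1/(a+1/H)$. Lemma 5.3 with $h=1/16$ gives $D^2\gtrsim vr_a$, and $r_a\gtrsim\sqrt p\,H$ by Lemma 5.2. Since $\psi(\sigma/4)\le C\tau$, Lemma 5.3 with $h=\sigma/16$ gives $D^2\gtrsim v\sigma H$. Together with (5.5), these bounds yield
$$D^2\gtrsim\sigma^2p^2+vM.$$
By Lemma 5.4 we also have
$$D^6\gtrsim(vr_a)^2\,(\sigma pH/r_a)^2=(\sigma pvH)^2 .$$
This proves the lower bound for $\mathcal R_{\rm conv}$. Since $\mathcal R_{\rm conv}\le\mathcal R_{12}$, (2.2) follows.

For the $L^1$-TV model, $a=\tau\lesssim1/H$. Hence $r_a\gtrsim H$ and $D^2\gtrsim\sigma^2p^2+vH$.

For the $L^2$-TV model it remains to show $D\gtrsim p$, which we do without (5.6). Take $f\equiv\frac12$ and $Q=\delta_1$, and let $E=\{\hat u=1\}$. Lowering $\hat u$ slightly on $E$ does not increase its variation, so $y(E)\ge0$. Outside $E$ we have $y_x\ge2\alpha_2(g_x-\hat u_x)$. Since $y(\Omega)=0$, it follows that $\sum_{x\notin E}(g_x-\hat u_x)\le0$. Thus
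$$\sum_x\big(g_x-\tfrac12\big)\le\sum_xw_x+\sum_{x\in E}(g_x-1)\le\sum_x(1+2\sigma|\xi_x|)\,|w_x| .$$
Taking expectations gives $p/2\le3D$. This proves (2.3). ∎

**Remark 5.5** (Salt-and-pepper noise). *The separation of the three models in Example 2.2 persists if $Q$ ranges only over laws on $\{0,1\}$. The bound $D\gtrsim p$ for $L^2$-TV used $Q=\delta_1$. For $L^1$-TV, $\psi$ is constant near $\pm\frac12$, so the proofs of $\tau\lesssim1/H$ and of Lemma 5.3 work with $Q=\frac12(\delta_0+\delta_1)$, and $r\ge1$ there. The lower bound in* (2.4)*, in contrast, uses the larger class $\mathcal Q$.*

**Remark 5.6** (Pure Gaussian noise). *Let $p=0$ and keep the other conditions in* (A). *The proof of Proposition 5.1 applies with $\nu\equiv1$, $\alpha_1=0$ and $\alpha_2=c_0/(\sigma H)$. The bound $\tau\lesssim1/H$ and Lemma 5.3 with $h=\sigma/16$ apply as well. Hence the optimally tuned $L^2$-TV model* (2.1) *has risk $\asymp\sigma v(\log\frac1v)^{3/4}$. In this setting the exponent of the logarithm lies strictly between those in* [19] *and* [11].

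## 6. Application to Domain Decomposition

The subspace correction methods of [8] may stop at a point that does not minimize $J$; see [14]. If the interfaces are not too long, this does not affect the rate.

Partition $\Omega$ into subdomains $\Omega_i$, and let $|\Gamma|$ be the number of edges joining different subdomains. A *sweep* starts from any fixed image in $[0,1]^\Omega$. It then minimizes $J$ over the values in $[0,1]$ on each $\Omega_i$ in turn, keeping the other values fixed.

**Corollary 6.1.** *Assume* (A) *and $|\Gamma|\le vn$. For the weights* (2.5)*, the outcome of one sweep has risk $\lesssim\mathcal R_{\rm conv}$.*

*Proof.* Let $J_i$ be the energy on $\Omega_i$ with all differences across interfaces set to zero. On $[0,1]^\Omega$ we have $0\le J-\sum_iJ_i\le|\Gamma|$. Changing $u$ on $\Omega_i$ changes this difference by at most the number $|\Gamma_i|$ of interface edges meeting $\Omega_i$. So the $i$-th step produces $J_i(u)\le\min J_i+|\Gamma_i|$, and later steps leave $J_i(u)$ unchanged.

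Since $\sum_i|\Gamma_i|=2|\Gamma|$, after one sweep $J(u)\le\min J+3|\Gamma|$. Apply Proposition 5.1 with $\Delta=3v$. ∎

The hypothesis always holds for a splitting into two halves. It also holds for a tiling by squares of side at least $2/v$.

## 7. Conclusion

Under assumption (A), the sum of an $L^1$-term and an $L^2$-term attains, up to a constant factor, the smallest worst-case risk that total variation denoising can attain with any even convex data-fidelity. Neither term does so alone throughout this regime. The gain over the better pure model can be of order $(\log\frac1v)^{3/4}$ and is never of larger order.

The weights (2.5) depend on $\sigma$, $p$ and $v$, and their constant has not been optimized. We do not claim that the sum is the only optimal family. Blurring operators, non-convex data terms and impulse densities above $1/4$, such as the 75% experiment in [8], are not covered.

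## Appendix A. Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Theorem 3.1 and Gaussian concentration give $\|K_r(\xi)\|_\lambda\le C((\log r)^{3/4}+\lambda^{1/2})$. By symmetrization and the tail comparison principle [13, Lemma 4.6], every independent centered $s$-subgaussian field satisfies
$$\|K_r(X)\|_\lambda\le Cs\big((\log r)^{3/4}+\lambda^{1/2}\big).\tag{A.1}$$
We apply this on two scales. After symmetrizing and rescaling, we may assume that $X$ is symmetric, $s=1$ and $\lambda^{-1/4}\le\tau\le2$. Extend $X$ by zero and tile the plane by cells $S$ of side $r=\lceil\lambda^2\rceil$.

For $E\subset B$ put $\vartheta_S=|E\cap S|/r^2$ and $Y_S=X(S)/r$. Then
$$X(E)=\sum_S\big(X(E\cap S)-\vartheta_SX(S)\big)+r\sum_S\vartheta_SY_S.\tag{A.2}$$

Let $P_S$ be the number of boundary edges of $E$ inside $S$. A term of the first sum only changes sign when $E\cap S$ is replaced by $S\setminus E$. Let $F$ be the smaller of these two sets. At most $P_S$ rows and columns of $S$ are partly, but not fully, occupied by $F$. At most $r/2$ rows and at most $r/2$ columns are full. If some row is full, then at least $r/2$ columns are partly occupied, and likewise with rows and columns exchanged. So at most $2P_S$ rows and columns meet $F$, and $|\partial F|\le5P_S$. The term is therefore at most
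$$K_S(X)\big(|\partial F|+4|F|/r\big)\le2K_S(X)\,|\partial F|\le10K_S(X)\,P_S$$
in modulus.

Summing along rows and columns gives $r\sum_{S\sim S'}|\vartheta_S-\vartheta_{S'}|\le2|\partial E|$. By the coarea formula on the lattice of cells, the second sum in (A.2) is at most $2K_{\lceil R/r\rceil}(Y)|\partial E|$ in modulus. Hence
$$K_R(X)\le10\max_SK_S(X)+2K_{\lceil R/r\rceil}(Y).$$
By (A.1), the $\lambda$-norm of the maximum is at most $CR^{2/\lambda}\lambda^{1/2}\le C\lambda^{1/2}$.

For $|\theta|\le\tau$, symmetry gives $\mathbb Ee^{\theta X_x}\le1+\theta^2\tau^2/2+C\theta^4\le e^{C\theta^2\tau^2}$. Thus $\mathbb Ee^{\theta Y_S}\le e^{C\theta^2\tau^2}$ for $|\theta|\le r\tau$. Since $r\tau^2\ge\lambda^{3/2}$, it follows that
$$\mathbb P(|Y_S|>t\tau)\le2e^{-ct^2}\qquad\text{for }0\le t\le\lambda^{3/2}.$$
So $Y_S'=Y_S1_{\{|Y_S|\le\lambda^{3/2}\tau\}}$ is symmetric and $C\tau$-subgaussian. By (A.1), it contributes at most $C\tau\lambda^{3/4}$. Finally, $Y_S$ is $C$-subgaussian, so Cauchy–Schwarz gives $\|Y_S-Y_S'\|_\lambda\le C\lambda^{1/2}e^{-c\lambda^2}$. The sum of these remainders over at most $R^2$ cells is bounded. ∎

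*Proof of Proposition 3.3.* (i) Let $\epsilon$ be a field of independent random signs. Split $\xi=\xi1_{\{|\xi|\le T\}}+\xi1_{\{|\xi|>T\}}$, and let $\tau_T^2$ be the variance of the second part. Theorem 3.1, the contraction principle and Proposition 3.2 give
$$c\lambda^{3/4}\le T\,\mathbb EK_R(\epsilon)+C\big(\tau_T\lambda^{3/4}+\lambda^{1/2}\big).$$
Choosing $T$ to be a large constant shows that $\mathbb EK_R(\epsilon)\ge c\lambda^{3/4}$ for large $R$.

The claim is trivial if $\tau<1/\lambda$. Otherwise take cells $S$ of side $r=\lceil\lambda\rceil$. Then
$$\mathbb EX(S)^4\le3r^4\tau^4+16r^2\tau^2\le19r^4\tau^4,$$
so $\mathbb E|X(S)|\ge r\tau/5$ by Hölder's inequality. Restrict the maximum in $K_R$ to unions of cells, and apply Jensen's inequality conditionally on the signs of the $X(S)$. This gives
$$\mathbb EK_R(X)\ge\tfrac\tau5\,\mathbb EK_{\lfloor R/r\rfloor}(\epsilon)\ge c\tau\lambda^{3/4}.$$

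(ii) The square contains at least $R$ disjoint squares of side $r$. With probability at least $1-(1-1/R)^R\ge\frac12$, we have $X\ge A$ throughout one of them. On that event $K_R(X)\ge Ar/4$. ∎

## REFERENCES

[1] L. D. Brown, T. T. Cai, and H. H. Zhou, *Robust nonparametric estimation via wavelet median regression*, Ann. Statist., 36 (2008).

[2] J.-F. Cai, R. H. Chan, and M. Nikolova, *Two-phase approach for deblurring images corrupted by impulse plus Gaussian noise*, Inverse Probl. Imaging, 2 (2008).

[3] L. Calatroni, J. C. De Los Reyes, and C.-B. Schönlieb, *Infimal convolution of data discrepancies for mixed noise removal*, SIAM J. Imaging Sci., 10 (2017).

[4] S. Chatterjee and S. Goswami, *New risk bounds for 2D total variation denoising*, IEEE Trans. Inform. Theory, 67 (2021).

[5] M. Chen, C. Gao, and Z. Ren, *Robust covariance and scatter matrix estimation under Huber's contamination model*, Ann. Statist., 46 (2018).

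[6] A. Cohen, R. DeVore, P. Petrushev, and H. Xu, *Nonlinear approximation and the space $BV(\mathbb R^2)$*, Amer. J. Math., 121 (1999).

[7] J. Ding and M. Wirth, *Correlation length of the two-dimensional random field Ising model via greedy lattice animal*, Duke Math. J., 172 (2023).

[8] M. Hintermüller and A. Langer, *Subspace correction methods for a class of non-smooth and non-additive convex variational problems in image processing*, SFB-Report 2012-021, Graz, 2012.

[9] T. Hohage and F. Werner, *Convergence rates for inverse problems with impulsive noise*, SIAM J. Numer. Anal., 52 (2014).

[10] P. J. Huber, *Robust estimation of a location parameter*, Ann. Math. Statist., 35 (1964).

[11] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, in Proceedings of the 29th Conference on Learning Theory, 2016.

[12] A. Langer, *Automated parameter selection in the $L^1$-$L^2$-TV model for removing Gaussian plus impulse noise*, Inverse Problems, 33 (2017).

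[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[14] C.-O. Lee and C. Nam, *Primal domain decomposition methods for the total variation minimization, based on dual decomposition*, SIAM J. Sci. Comput., 39 (2017).

[15] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica, 9 (1989).

[16] O. H. Madrid Padilla and S. Chatterjee, *Risk bounds for quantile trend filtering*, Biometrika, 109 (2022).

[17] M. Nikolova, *A variational approach to remove outliers and impulse noise*, J. Math. Imaging Vision, 20 (2004).

[18] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Physica D, 60 (1992).

[19] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, *Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers*, in Advances in Neural Information Processing Systems 29, 2016.

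[20] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, arXiv:2611.40270, 2026.
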